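\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Halpern's iteration is exactly optimal for best approximation\\ under error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how accurately the fixed point nearest to a given anchor can be computed from $N$ evaluations of an operator. The operator is assumed to reduce the squared distance to each of its fixed points by at least $g(\dist(x,\Fix T))^2$, where $g$ is any convex modulus with slope bounded by a constant less than one. Projection-type operators behave in this way under linear and H\"older error bounds. For every $g$ and every $N$, the minimax error in dimension at least $2N+1$ is given by an explicit scalar recursion. Halpern's iteration attains it, with one stepsize sequence for all $N$. The value does not change if the operator is also required to be nonexpansive, and randomization does not lower it as the dimension tends to infinity. Under a H\"older error bound with exponent $\gamma$ the minimax error has order $N^{-\gamma/(4-2\gamma)}$, with a constant that we compute. Thus no black-box method improves the worst-case exponent obtained by Barros, Guigues, Behling and Santos. The lower bound combines an explicit simplex with a version of Kirszbraun's extension theorem that preserves a prescribed convex decrease.
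\end{abstract}

\section{Introduction}

Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $x_0\in H$. The best approximation problem asks for the metric projection $x^\star=P_S(x_0)$, that is, for the solution of
\begin{equation}\label{BAP}
\min_{x\in S}\|x-x_0\|. \tag{BAP}
\end{equation}
Often $S$ is accessible only through an operator $T$ with $\Fix T=S$. The classical method for this situation is Halpern's iteration \cite{Halpern,Wittmann}, which we write as
\begin{equation}\label{eq:halpern}
y_0=x_0,\qquad x_k=\alpha_kx_0+(1-\alpha_k)y_{k-1},\qquad y_k=Tx_k\qquad(k\ge1),
\end{equation}
with stepsizes $\alpha_k\in[0,1]$. The point $y_N$ costs $N$ evaluations of $T$.

Barros, Guigues, Behling and Santos \cite{BGBS} studied this iteration for an intersection $S=U_1\cap\dots\cap U_m$ of closed convex sets. Put $\delta(x)=\max_i\dist(x,U_i)$. They showed that six projection-type operators, among them cyclic, averaged, circumcentered and polyhedral projections, satisfy
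\begin{equation}\label{eq:source}
\|Tx-s\|^2\le\|x-s\|^2-c_0\,\delta(x)^2\qquad(s\in S).
\end{equation}
Under a H\"older error bound $\dist(x,S)\le c\,\delta(x)^\gamma$, they deduced that the steps $\alpha_k=1/k$ give the norm error $\mathcal O(k^{-\gamma/(4-2\gamma)})$.

This is a slow rate. For $\gamma=1$ it is $k^{-1/2}$, while the plain iterates $T^kx_0$ converge geometrically to some point of $S$. The loss could come from the analysis. It could come from the iteration, which uses no momentum and forgets all evaluations but the last. It could also come from the hypothesis \eqref{eq:source}, which allows $T$ to be discontinuous. We show that the loss is inherent in the problem, and we compute it exactly.

Together, \eqref{eq:source} and the error bound give an inequality of the form
\begin{equation}\label{eq:decrease}
\|Tx-s\|^2\le\|x-s\|^2-g\bigl(\dist(x,S)\bigr)^2\qquad(s\in S).
\end{equation}
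We allow a general convex modulus $g$ (Definition~\ref{def:modulus}). Suppose that $\dist(x_0,S)\le D$, and define $R_0=D^2$ and
\begin{equation}\label{eq:recursion}
R_k=\min_{0\le\alpha\le1}\left\{R_{k-1}+\alpha^2(D^2-R_{k-1})-g\left(\frac{R_{k-1}+\alpha(D^2-R_{k-1})}{D}\right)^{2}\right\}.
\end{equation}
Our main result is that \emph{the smallest error that can be guaranteed with $N$ evaluations of $T$ is exactly $\sqrt{R_N}$, and that \eqref{eq:halpern} achieves it when $\alpha_k$ is a minimizer in \eqref{eq:recursion}.}

\paragraph{Related work.}
The optimality theory of Halpern's iteration has concentrated on the residual $\|x-Tx\|$. For nonexpansive $T$, Sabach and Shtern \cite{SabachShtern} proved the rate $\mathcal O(1/k)$, and Lieder \cite{Lieder} found the sharp constant in Hilbert space. Diakonikolas \cite{Diakonikolas} proved nearly matching lower bounds, and Park and Ryu \cite{ParkRyu} showed that Lieder's bound is exactly optimal among deterministic methods. The family of exactly optimal methods is studied in \cite{YoonGrimmer}. Recursively optimized Halpern stepsizes for the residual in normed spaces appear in \cite{ContrerasCominetti,BCL}. These results do not measure the cost of selecting the nearest point from a set of fixed points.

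Rates of convergence to \emph{some} fixed point under error bounds are well developed \cite{BLT,KLN}. For selection problems in convex minimization, Zhang, Chen, Xu and Zhang \cite{ZCXZ} showed that zero-respecting first-order methods have no uniform guarantee without further assumptions, and upper bounds under H\"older error bounds are given in \cite{CSJW}, among others. The closest work to ours is \cite{BGBS}, which proves asymptotic upper bounds for \eqref{eq:halpern}. Our upper bound starts from the same expansion as \cite[Theorem~3.5]{BGBS}, but uses the decrease inequality inside that expansion instead of estimating $\dist(x_k,S)$ separately. We know of no earlier exact minimax result for the nearest fixed point.

The lower bounds use the resisting oracle of Nemirovsky and Yudin \cite{NY} and the random rotation argument of \cite{WoodworthSrebro,CDHS}. The idea of reaching exact constants through an extension that reveals one coordinate per query is due to Drori and Taylor \cite{DroriTaylor}, in smooth strongly convex minimization. Our extension lemma adapts the classical proof of the Kirszbraun--Valentine theorem \cite{Kirszbraun,Valentine}.

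\medskip
The contributions of this paper are the following.
\begin{itemize}
\item \textbf{The exact minimax error.} Halpern's iteration guarantees the error $\sqrt{R_N}$ (Theorem~\ref{thm:upper}). No deterministic method does better in dimension at least $2N+1$ (Theorem~\ref{thm:lower}).
\item \textbf{Nonexpansiveness and randomization do not help.} The lower bound is attained by nonexpansive operators. It holds for randomized methods up to an error that vanishes as the dimension grows (Theorem~\ref{thm:random}).
\item \textbf{Sharp rates under H\"older and general error bounds.} We find the optimal constant and stepsizes for each exponent $\gamma$ (Corollary~\ref{cor:holder}), and we realize the exact lower bound under \eqref{eq:source} with two sets (Theorem~\ref{thm:twosets}). The steps $1/k$ are optimal up to a constant factor without knowledge of the modulus, also when the error bound is stated in terms of the residual (Corollaries~\ref{cor:harmonic} and~\ref{cor:residual}).
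\end{itemize}

Section~\ref{sec:prel} describes the model, analyzes the recursion and proves the extension lemma. Section~\ref{sec:main} proves the matching bounds, and Section~\ref{sec:special} treats the special instances.

\section{Preliminaries}\label{sec:prel}

We first specify the moduli, the operators and the methods.

\begin{definition}[Admissible modulus]\label{def:modulus}
A function $g:[0,\infty)\to[0,\infty)$ is \emph{admissible} if it is convex, vanishes exactly at $0$, and is $L$-Lipschitz for some $L<1$.
\end{definition}

Examples are $\sqrt\theta\,t$ with $0<\theta<1$, and $\sqrt\theta\,t^{1/\gamma}$ with $0<\gamma<1$, continued along a tangent of positive slope less than one. The restriction on the slope is mild. Inequality \eqref{eq:decrease} forces $g(t)\le t$ unless $S=H$, so a convex modulus always has slope at most one.

Throughout, $g$ is admissible with constant $L$, $\psi:=g^2$ and $D>0$. Both $g$ and $\psi$ are convex and increasing. For $\lambda\in[0,1]$ and $0\le a\le b$,
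\begin{equation}\label{eq:psi}
\psi(\lambda a)\le\lambda^2\psi(a),\qquad \psi(b)-\psi(a)\le L^2(b^2-a^2).
\end{equation}
The second inequality follows by factoring both differences of squares. In particular, $t^2-\psi(t)$ is nondecreasing, and
\begin{equation}\label{eq:pyth}
\psi\bigl(\sqrt{a^2+u^2}\bigr)\le\psi(a)+u^2\qquad(a,u\ge0).
\end{equation}

\begin{definition}[Operator classes]
The class $\Qc(g)$ consists of the maps $T:H\to H$ for which there is a nonempty closed convex set $S$ such that \eqref{eq:decrease} holds for all $x\in H$. The class $\Nc(g)$ consists of the nonexpansive members of $\Qc(g)$.
\end{definition}

The set $S$ is necessarily $\Fix T$. Indeed, taking $s=x$ shows that the points of $S$ are fixed, and $Tx=x$ forces $g(\dist(x,S))=0$.

\begin{definition}[Methods]
A \emph{deterministic method with $N$ evaluations} chooses queries $x_1,\dots,x_N\in H$ and an output $\hat x\in H$. Each $x_k$ is an arbitrary function of $Tx_1,\dots,Tx_{k-1}$, and $\hat x$ is an arbitrary function of all $N$ answers. These functions may depend on $x_0$, $g$, $D$ and $N$. In a \emph{randomized method} they are jointly measurable functions of the answers and of a random seed.
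\end{definition}

There is no span condition and no limit on memory or computation.

To study the recursion \eqref{eq:recursion}, let $0<r\le D^2$ and put
\[
h_r(\alpha)=\frac{r+\alpha(D^2-r)}{D},\qquad
\Phi_r(\alpha)=r+\alpha^2(D^2-r)-\psi(h_r(\alpha)),\qquad
G(r)=\min_{0\le\alpha\le1}\Phi_r(\alpha).
\]
Here $\Phi_r(\alpha)$ is defined whenever $h_r(\alpha)\ge0$. We have $R_k=G(R_{k-1})$ and $R_1=D^2-\psi(D)$. For $a\ge0$ we also set
\[
\chi(a)=\sup_{t\ge0}\,\bigl\{2at-a^2-\psi(t)\bigr\}.
\]
The upper bound will be expressed through $\chi$ and the lower bound through $\Phi_r$. Part (ii) of the next lemma is the reason why they agree.

\begin{lemma}\label{lem:scalar}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The function $\chi$ is nondecreasing.
\item If $0<r<D^2$ and $\alpha$ minimizes $\Phi_r$ on $[0,1]$, then $\psi$ is differentiable at $h_r(\alpha)$, and
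\[
\psi'(h_r(\alpha))=2\alpha D,\qquad G(r)=(1-\alpha)^2r+\chi(\alpha D).
\]
\item For $0<r\le D^2$ and $\alpha\in[0,1]$ we have $\Phi_r(\alpha)\ge(1-L^2)h_r(\alpha)^2>0$. The function $G$ is nondecreasing, and
\[
\psi(r/D)\le r-G(r)\le\frac{\psi(r/D)}{1-L^2}.
\]
\item The sequence $(R_k)$ is positive and decreases strictly to $0$. Moreover,
\begin{equation}\label{eq:Rlower}
R_N\ge Dt-\frac{N\psi(t)}{1-L^2}\qquad(0\le t\le D).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The expression in the supremum is $(t^2-\psi(t))-(t-a)^2$. It does not decrease when the same positive number is added to $a$ and $t$.

(ii) For every $\alpha\in[0,1]$, expanding the square gives
\begin{equation}\label{eq:identity}
\Phi_r(\alpha)=(1-\alpha)^2r+\bigl[2\alpha Dh_r(\alpha)-\alpha^2D^2-\psi(h_r(\alpha))\bigr]\le(1-\alpha)^2r+\chi(\alpha D).
\end{equation}
The one-sided derivatives of $\Phi_r$ are $D^{-1}(D^2-r)\bigl(2\alpha D-\psi'_\pm(h_r(\alpha))\bigr)$. The right derivative at $0$ is negative. The left derivative at $1$ is positive, because $\psi'_-(D)\le2L^2D$. So a minimizer $\alpha$ is interior, and $h=h_r(\alpha)$ satisfies $\psi'_+(h)\le2\alpha D\le\psi'_-(h)$. By convexity, $\psi'(h)=2\alpha D$ and $h$ attains the supremum defining $\chi(\alpha D)$. Hence \eqref{eq:identity} is an equality at $\alpha$.

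(iii) The Cauchy--Schwarz inequality gives $h_r(\alpha)^2\le r+\alpha^2(D^2-r)$, which proves the first claim. If $0<r'<r<D^2$ and $\alpha$ minimizes $\Phi_r$, then \eqref{eq:identity} and (ii) give $G(r')\le(1-\alpha)^2r'+\chi(\alpha D)\le G(r)$. The case $r=D^2$ follows by continuity. The choice $\alpha=0$ gives $r-G(r)\ge\psi(r/D)$. Finally, $u=\alpha(D^2-r)/D$ satisfies $u^2\le\alpha^2(D^2-r)$, so
\[
r-\Phi_r(\alpha)\le\bigl(g(r/D)+Lu\bigr)^2-u^2\le\frac{\psi(r/D)}{1-L^2}.
\]

(iv) The first claim follows from $0<R_k\le R_{k-1}-\psi(R_{k-1}/D)$. For $0<t\le D$, monotonicity gives $R_N\ge G^N(Dt)$, where $G^N$ is the $N$-fold iterate. The iterates of $Dt$ stay in $(0,Dt]$, so each application of $G$ subtracts at most $\psi(t)/(1-L^2)$.
\end{proof}

Kirszbraun's theorem extends a nonexpansive map to the whole space, but the extension may have new fixed points and need not satisfy \eqref{eq:decrease}. The following lemma shows that any convex decrease can be preserved.

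\begin{lemma}[Extension with prescribed decrease]\label{lem:extension}
Let $V$ be a subspace of a finite-dimensional Euclidean space $W$, and let $K\subset W$ be nonempty, closed and convex. Let $f:V\to\RR$ be convex, with $f(x)\le\dist(x,K)^2$ for all $x\in V$. Suppose that $A\subset V$, possibly empty, and that $T:A\to W$ is nonexpansive and satisfies
\begin{equation}\label{eq:ext}
\|Tx-s\|^2\le\|x-s\|^2-f(x)\qquad(s\in K)
\end{equation}
for all $x\in A$. Then $T$ has a nonexpansive extension $V\to W$ that satisfies \eqref{eq:ext} for all $x\in V$.
\end{lemma}

\begin{proof}
By Zorn's lemma it suffices to extend $T$ to one more point $x\in V$. Each requirement on the new value $y$ confines it to a compact ball, so it suffices to satisfy finitely many of them. Index these by a disjoint union $I\cup I'$. For $i\in I$ let $a_i\in A$ and $b_i=Ta_i$. For $i\in I'$ let $a_i=b_i\in K$. We need $\ell_i(y)\le0$ for all $i$, where
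\[
\ell_i(y)=\|y-b_i\|^2-\|x-a_i\|^2+\begin{cases}0,&i\in I,\\ f(x),&i\in I'.\end{cases}
\]
Let $y$ minimize $\max_i\ell_i$. The optimality condition provides weights $\mu_i\ge0$ of sum one, supported on the active indices, with $y=\sum_i\mu_ib_i$. Put $\bar a=\sum_i\mu_ia_i$ and $\mu=\sum_{i\in I'}\mu_i$. The variance identity yields
\begin{align}
\max_i\ell_i(y)=\sum_i\mu_i\ell_i(y)
&=\frac12\sum_{i,j}\mu_i\mu_j\bigl(\|b_i-b_j\|^2-\|a_i-a_j\|^2\bigr)-\|x-\bar a\|^2+\mu f(x)\nonumber\\
&\le-\mu\sum_{i\in I}\mu_if(a_i)-\|x-\bar a\|^2+\mu f(x).\label{eq:variance}
\end{align}
Here we used nonexpansiveness for pairs in $I$ and \eqref{eq:ext} for mixed pairs. Pairs in $I'$ contribute zero. If $\mu=0$, we are done. Otherwise set
\[
\tilde x=\frac1\mu\Bigl(x-\sum_{i\in I}\mu_ia_i\Bigr)\in V,\qquad
\tilde s=\frac1\mu\sum_{i\in I'}\mu_ia_i\in K.
\]
Then $\|x-\bar a\|^2=\mu^2\|\tilde x-\tilde s\|^2\ge\mu^2f(\tilde x)$. Therefore \eqref{eq:variance} is at most
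\[
\mu\Bigl(f(x)-\sum_{i\in I}\mu_if(a_i)-\mu f(\tilde x)\Bigr).
\]
This is nonpositive, because $f$ is convex and $x=\sum_{i\in I}\mu_ia_i+\mu\tilde x$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The guarantee of Halpern's method}

We begin with the upper bound. Since $x_1=x_0$ in \eqref{eq:halpern}, the value of $\alpha_1$ plays no role.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $T\in\Qc(g)$, $S=\Fix T$ and $\dist(x_0,S)\le D$. Let $\alpha_k$ be a minimizer in \eqref{eq:recursion}. Then the iteration \eqref{eq:halpern} satisfies
\[
\|y_k-P_S(x_0)\|^2\le R_k\qquad\text{for all }k\ge1.
\]
\end{theorem}

\begin{proof}
Write $x^\star=P_S(x_0)$, $D_0=\|x_0-x^\star\|$, $d_k=\dist(x_k,S)$ and $Z_k=\|y_k-x^\star\|^2$. The variational inequality for $x^\star$ gives
\[
\langle x_0-x^\star,x_k-x^\star\rangle\le\langle x_0-x^\star,x_k-P_S(x_k)\rangle\le D_0d_k.
\]
Taking squared norms in $(1-\alpha_k)(y_{k-1}-x^\star)=(x_k-x^\star)-\alpha_k(x_0-x^\star)$, we obtain, for arbitrary stepsizes,
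\begin{equation}\label{eq:onestep}
\|x_k-x^\star\|^2\le(1-\alpha_k)^2Z_{k-1}+2\alpha_kD_0d_k-\alpha_k^2D_0^2.
\end{equation}
By \eqref{eq:decrease}, $Z_k\le\|x_k-x^\star\|^2-\psi(d_k)$. The definition of $\chi$ and Lemma~\ref{lem:scalar}(i) now give
\[
Z_k\le(1-\alpha_k)^2Z_{k-1}+\chi(\alpha_kD_0)\le(1-\alpha_k)^2Z_{k-1}+\chi(\alpha_kD).
\]
We have $Z_1\le D_0^2-\psi(D_0)\le R_1$. For $k\ge2$ we have $R_{k-1}<D^2$, so Lemma~\ref{lem:scalar}(ii) shows that $Z_{k-1}\le R_{k-1}$ implies $Z_k\le R_k$.
\end{proof}

\begin{remark}\label{rem:local}
By induction, all iterates lie in the closed ball with center $x^\star$ and radius $D_0$. The proof uses \eqref{eq:decrease} only at these iterates and only with $s=x^\star$. An error bound on this ball is therefore enough. The operator may also change from step to step, provided $S$ and $g$ stay the same.
\end{remark}

\subsection{A worst-case set and operator}

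Fix $N\ge1$. In $\RR^{N+1}$ let $V_k$ be the span of the first $k$ coordinate vectors $e_1,\dots,e_k$, with $V_0=\{0\}$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Define
\[
\xi=\bigl(\sqrt{R_0-R_1},\ \dots,\ \sqrt{R_{N-1}-R_N},\ \sqrt{R_N}\bigr),\qquad z_k=\Pi_k\xi.
\]
All coordinates $\xi_k$ are positive, $\|\xi\|=D$, and $\|z_k\|^2=D^2-R_k$ for $k\le N$. The fixed-point set will be the simplex
\begin{equation}\label{eq:simplex}
C=\conv\{q_1,\dots,q_{N+1}\},\qquad q_k=\frac{D^2}{\|z_k\|^2}\,z_k.
\end{equation}
Since $\langle\xi,q_k\rangle=D^2$ for every $k$ and $q_{N+1}=\xi$, we have $P_C(0)=\xi$.

We want an operator that answers every query in $V_{k-1}$ with a point of $V_k$. Such an answer can decrease the squared distance to all points of $C$ by at most $\dist(x,\Pi_kC)^2$. The next lemma shows that this leaves enough room. The case $b>0$ is needed only for randomized methods.

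\begin{lemma}\label{lem:shadow}
Let $1\le k\le N$, and let $x\in V_k$ satisfy $\langle x,e_k\rangle=-b\le0$. Then
\[
g(\dist(x,C))+(1-L)b\le\dist(x,\Pi_kC).
\]
\end{lemma}

\begin{proof}
Write $F=g(\dist(\cdot,C))$. This function is convex and $L$-Lipschitz, and it vanishes on $C$. We first prove that
\begin{equation}\label{eq:vertex}
F(x')\le\|x'-z_k\|\qquad\text{for all }x'\in V_{k-1}.
\end{equation}
For $k=1$ both sides equal $g(D)$. Let $k\ge2$ and $r=R_{k-1}$. Decompose $x'=\bar x+u$, where $\bar x=(1-\alpha)z_{k-1}$ with $\alpha\in\RR$, and $u\in V_{k-1}$ is orthogonal to $z_{k-1}$. Then $u$ is also orthogonal to $z_k$ and to $\xi$. Put $h=h_r(\alpha)$. We have
\[
\bar x=\Bigl(1-\frac hD\Bigr)q_{k-1},\qquad
\|\bar x-z_k\|^2=r+\alpha^2(D^2-r)-R_k=\|\bar x-\xi\|^2-R_k.
\]
We claim that some point $\bar s$ of the segment $[q_{k-1},\xi]\subset C$ satisfies $\psi(\|\bar x-\bar s\|)\le\|\bar x-z_k\|^2$. There are three cases.
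\begin{enumerate}[label=(\alph*)]
\item If $0\le h\le D$, take $\bar s=\bar x+(h/D)\xi$. Then $\|\bar x-\bar s\|=h$, and the claim reads $R_k\le\Phi_r(\alpha)$. For $\alpha\in[0,1]$ this is the definition of $R_k$. For $\alpha<0$ it follows from $\Phi_r(\alpha)\ge\Phi_r(0)$.
\item If $h<0$, take $\bar s=q_{k-1}$. This point lies between $z_{k-1}$ and $\bar x$, so $\|\bar x-\bar s\|\le\|\bar x-z_{k-1}\|\le\|\bar x-z_k\|$.
\item If $h>D$, take $\bar s=\xi$. Then $\alpha>1$ and $t=\|\bar x-\xi\|>D$. Hence $t^2-\psi(t)\ge R_1\ge R_k$, which is the claim.
\end{enumerate}
As $u$ is orthogonal to $\bar x-\bar s$ and to $\bar x-z_k$, inequality \eqref{eq:pyth} gives
\[
F(x')^2\le\psi(\|x'-\bar s\|)\le\psi(\|\bar x-\bar s\|)+\|u\|^2\le\|x'-z_k\|^2.
\]
This proves \eqref{eq:vertex}.

Now let $x$ be as in the statement, let $y\in\Pi_kC$, and put $v=x-y$. For $j>k$ the point $\Pi_kq_j$ lies on the segment $[z_k,q_k]$. Hence $y=(1-\mu)s+\mu z_k$ for some $\mu\in[0,1]$ and $s\in\conv\{q_1,\dots,q_k\}\subset C$. Since $s$ has nonnegative coordinates,
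\[
\beta:=-\langle v,e_k\rangle\ge b+\mu\xi_k.
\]
If $\mu=0$, then $y\in C$ and $F(x)\le L\|v\|\le\|v\|-(1-L)b$. If $\mu>0$, set
\[
\lambda=\frac{\mu\xi_k}{\beta}\in(0,1],\qquad x'=z_k+\frac\lambda\mu\,v.
\]
The $k$th coordinate of $x'$ vanishes, so $x'\in V_{k-1}$. Also $x=(1-\mu)s+\mu x'+(1-\lambda)v$. By the properties of $F$ and by \eqref{eq:vertex},
\[
F(x)\le\mu F(x')+L(1-\lambda)\|v\|\le\|v\|-(1-L)(1-\lambda)\|v\|.
\]
Finally, $(1-\lambda)\|v\|\ge(1-\lambda)\beta\ge b$. In both cases $F(x)+(1-L)b\le\|x-y\|$, as required.
\end{proof}

Lemma~\ref{lem:extension} turns this geometric property into a single nonexpansive operator. We allow a margin $\varepsilon$, which makes the operator insensitive to small components in the directions not yet revealed.

\begin{proposition}\label{prop:chain}
Let $K\subset\RR^{N+1}$ be nonempty, compact and convex, and let $\varepsilon\ge0$. Suppose that
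\begin{equation}\label{eq:margin}
g(\dist(x,K))+\varepsilon\le\dist(x,\Pi_kK)\qquad(x\in V_{k-1},\ 1\le k\le N).
\end{equation}
Then there are an operator $T\in\Nc(g)$ on $\RR^{N+1}$ with $\Fix T=K$ and a number $\kappa\ge0$, positive if $\varepsilon>0$, such that for $1\le k\le N$,
\begin{equation}\label{eq:chain}
\|x-\Pi_{k-1}x\|\le\kappa\quad\Longrightarrow\quad Tx=T(\Pi_{k-1}x)\in V_k.
\end{equation}
\end{proposition}

\begin{proof}
Choose $M>0$ with $\|s\|\le M$ on $K$, and put
\[
F=g(\dist(\cdot,K)),\qquad
f_k=\Bigl(F+\frac{N+1-k}{N}\,\varepsilon\Bigr)^2,\qquad
\kappa=\min\Bigl\{\frac{\varepsilon}{2N},\frac{\varepsilon^2}{8N^2M}\Bigr\}.
\]
Let $E_k=V_{k-1}$ for $k\le N$, and let $E_{N+1}=V_{N+1}$. For $1\le k\le N+1$, the function $f_k$ is convex and satisfies $f_k\le\dist(\cdot,\Pi_kK)^2$ on $E_k$. We construct nonexpansive maps $T_k:E_k\to V_k$ with
\begin{equation}\label{eq:stage}
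\|T_kx-s\|^2\le\|x-s\|^2-f_k(x)\qquad(x\in E_k,\ s\in K).
\end{equation}
Since $x$ and $T_kx$ lie in $V_k$, this inequality holds for $s$ if and only if it holds for $\Pi_ks$. We may therefore use Lemma~\ref{lem:extension} with the spaces $E_k\subset V_k$, the set $\Pi_kK$ and the function $f_k$. With $A=\varnothing$ it provides $T_1$.

Suppose that $T_k$ has been constructed, with $k\le N$. On
\[
A=\{x\in E_{k+1}:\|x-\Pi_{k-1}x\|\le\kappa\}
\]
consider the nonexpansive map $T_k\Pi_{k-1}$. Let $x\in A$, $x'=\Pi_{k-1}x$ and $s\in K$. Since $x-x'$ is orthogonal to $x'$,
\[
\|x'-s\|^2=\|x-s\|^2-\|x-x'\|^2+2\langle x-x',s\rangle\le\|x-s\|^2+2\kappa M.
\]
Since $F(x')\ge F(x)-\kappa$, we also have
\[
f_k(x')\ge\Bigl(\sqrt{f_{k+1}(x)}+\frac{\varepsilon}{2N}\Bigr)^2\ge f_{k+1}(x)+2\kappa M.
\]
Thus \eqref{eq:stage} gives $\|T_kx'-s\|^2\le\|x-s\|^2-f_{k+1}(x)$. Lemma~\ref{lem:extension} extends $T_k\Pi_{k-1}$ from $A$ to the required map $T_{k+1}$.

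Set $T=T_{N+1}$. As $f_{N+1}=F^2$, we have $T\in\Nc(g)$ and $\Fix T=K$. If $\|x-\Pi_{k-1}x\|\le\kappa$, the construction gives
\[
Tx=T_N\Pi_{N-1}x=\dots=T_k\Pi_{k-1}x\in V_k.
\]
The same identity applies to $\Pi_{k-1}x$ in place of $x$, which proves \eqref{eq:chain}.
\end{proof}

\subsection{Optimality among all methods}

We now embed this operator in $H$ so that a given method never discovers the last coordinate direction.

\begin{theorem}[Exact minimax error]\label{thm:lower}
Let $\dim H\ge2N+1$ and $x_0\in H$. For every deterministic method with $N$ evaluations there is $T\in\Nc(g)$ with $\dist(x_0,\Fix T)=D$ for which
\[
\|\hat x-P_{\Fix T}(x_0)\|^2\ge R_N.
\]
Consequently, for both $\mathcal C=\Qc(g)$ and $\mathcal C=\Nc(g)$,
\[
\min_{\text{\rm deterministic methods}}\ \ \sup_{\substack{T\in\mathcal C\\ \dist(x_0,\Fix T)\le D}}\|\hat x-P_{\Fix T}(x_0)\|=\sqrt{R_N},
\]
and the iteration of Theorem~\ref{thm:upper} attains the minimum.
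\end{theorem}

\begin{proof}
By translation assume that $x_0=0$. By Lemma~\ref{lem:shadow} with $b=0$, the simplex $C$ satisfies \eqref{eq:margin} with $\varepsilon=0$. Proposition~\ref{prop:chain} gives $T_C\in\Nc(g)$ on $\RR^{N+1}$ with $\Fix T_C=C$ and $T_C(V_{k-1})\subset V_k$ for $k\le N$.

For orthonormal vectors $u_1,\dots,u_{N+1}\in H$, let $J:\RR^{N+1}\to H$ be the linear isometry with $Je_j=u_j$. Define
\begin{equation}\label{eq:lift}
Tx=JT_C(J^*x)+(x-JJ^*x).
\end{equation}
This map acts as $T_C$ on the range of $J$ and as the identity on its orthogonal complement. Hence $T\in\Nc(g)$, $\Fix T=\{x:J^*x\in C\}$ and $P_{\Fix T}(0)=J\xi$.

We choose the vectors $u_j$ while running the method. When it queries $x_k$, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $x_1,\dots,x_k$. Return
\[
x_k+\sum_{j\le k}\langle T_C\bar x_k-\bar x_k,e_j\rangle u_j,
\qquad\text{where }\bar x_k=\sum_{j<k}\langle x_k,u_j\rangle e_j\in V_{k-1}.
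\]
When it outputs $\hat x$, choose a unit vector $u_{N+1}$ orthogonal to $u_1,\dots,u_N$ and to $x_1,\dots,x_N$, with its sign chosen so that $\langle\hat x,u_{N+1}\rangle\le0$. Each choice involves at most $2N$ orthogonality conditions.

For the resulting $J$ we have $J^*x_k=\bar x_k$ and $T_C\bar x_k\in V_k$. So the returned points are the values $Tx_k$, and the method does output $\hat x$ when it is run on $T$. Finally,
\[
\|\hat x-J\xi\|\ge\langle J\xi-\hat x,u_{N+1}\rangle\ge\xi_{N+1}=\sqrt{R_N}.
\]
The minimax identity follows from this bound, Theorem~\ref{thm:upper} and the inclusion $\Nc(g)\subset\Qc(g)$.
\end{proof}

Against a randomized method the operator has to be fixed before the queries are made. A small translation of the simplex creates the margin needed for this, at an arbitrarily small cost.

\begin{theorem}[Randomized methods]\label{thm:random}
For every $\eta\in(0,1)$ there is an integer $n=n(g,D,N,\eta)$ with the following property. If $\dim H\ge n$, then for every randomized method with $N$ evaluations there is $T\in\Nc(g)$ with $\dist(x_0,\Fix T)\le D$ and
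\[
\mathbb P\Bigl(\|\hat x-P_{\Fix T}(x_0)\|\ge\sqrt{R_N}-\eta\Bigr)\ge1-\eta.
\]
\end{theorem}

\begin{proof}
Assume that $x_0=0$. We proceed in three steps.

\emph{Step 1: a margin.} By \eqref{eq:recursion}, $R_N$ is continuous in $D$. Construct $\xi$ and $C$ for a radius $D'<D$ so close to $D$ that $\xi_{N+1}\ge\sqrt{R_N}-\eta/3$, where $R_N$ still refers to $D$. Choose $v\in\RR^{N+1}$ with positive coordinates such that
\[
\|v\|\le\min\{D-D',\eta/3\},\qquad \sum_{j>k}v_j\le\frac{1-L}{2}\,v_k\quad(1\le k\le N).
\]
Let $K=C+v$. For $x\in V_{k-1}$, Lemma~\ref{lem:shadow} applied to $x-\Pi_kv$ gives
\[
g(\dist(x,K))\le g(\dist(x-\Pi_kv,C))+\sum_{j>k}v_j\le\dist(x,\Pi_kK)-\frac{1-L}{2}\,v_k.
\]
Thus \eqref{eq:margin} holds with $\varepsilon=(1-L)v_N/2>0$. Let $T_K$ and $\kappa>0$ be given by Proposition~\ref{prop:chain}, and decrease $\kappa$ if necessary so that $\kappa\le\eta/3$.

The point $p=P_K(0)=v+P_C(-v)$ satisfies $\|p-\xi\|\le\|v\|$, since $\mathrm{Id}-P_C$ is nonexpansive. Hence $\|p\|\le D$ and $p_{N+1}\ge\sqrt{R_N}-2\eta/3$.

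\emph{Step 2: bounding the queries.} Put $M=\max_{s\in K}\|s\|$ and $\rho=2M/(1-L)$. Let $P$ be the projection onto the ball of $H$ with center $0$ and radius $\rho$. For a linear isometry $J:\RR^{N+1}\to H$, define the nonexpansive map
\[
T^Jx=JT_K(J^*Px).
\]
We check that it satisfies \eqref{eq:decrease} with $S=JK$. Let $s\in K$, $x'=Px$, $t=\|x-x'\|$ and $d'=\dist(x',JK)$. By \eqref{eq:pyth},
\[
\|T^Jx-Js\|^2\le\|x'-Js\|^2-\|x'-JJ^*x'\|^2-\psi(\dist(J^*x',K))\le\|x'-Js\|^2-g(d')^2.
\]
We have $x=x'+tx'/\rho$, with $\|x'\|=\rho$ if $t>0$. Also $g(d')\le L(\rho+M)\le\rho-M$. Therefore
\[
\|x-Js\|^2-\|x'-Js\|^2\ge t^2+2t(\rho-M)\ge t^2+2t\,g(d').
\]
The total decrease is at least $(g(d')+t)^2\ge\psi(\dist(x,JK))$. So $T^J\in\Nc(g)$, and its fixed point nearest to $0$ is $Jp$.

\emph{Step 3: a random embedding.} Let $(u_1,\dots,u_{N+1})$ be a uniformly random orthonormal frame in a fixed $n$-dimensional subspace of $H$, independent of the seed, and let $Je_j=u_j$. Consider an auxiliary run of the method in which the $k$th query $x_k$ receives the answer
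\[
JT_K(\Pi_{k-1}J^*Px_k).
\]
Denote the output of this run by $x_{N+1}$. By \eqref{eq:chain}, the $k$th answer is determined by $x_k$ and $u_1,\dots,u_k$. Hence $x_k$ is determined by the seed and $u_1,\dots,u_{k-1}$, for every $k\le N+1$. Given these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. It follows that $\mathbb E\langle u_j,Px_k\rangle^2\le\rho^2/(n-N)$. By Markov's inequality and a union bound, the event
\[
\|J^*Px_k-\Pi_{k-1}J^*Px_k\|\le\kappa\qquad\text{for all }1\le k\le N+1
\]
fails with probability at most $(N+1)^2\rho^2/(\kappa^2(n-N))$. Choose $n$ so that this is at most $\eta$.

On this event, \eqref{eq:chain} shows by induction that the auxiliary run coincides with the run on $T^J$. Since $P(Jp)=Jp$, we then have
\[
\|\hat x-Jp\|\ge\|P\hat x-Jp\|\ge p_{N+1}-\langle P\hat x,u_{N+1}\rangle\ge p_{N+1}-\kappa\ge\sqrt{R_N}-\eta.
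\]
By Fubini's theorem, there is a fixed $J$ for which this holds with probability at least $1-\eta$ over the seed.
\end{proof}

\section{Optimal rates for special instances}\label{sec:special}

\subsection{Linear and H\"older error bounds}

Under \eqref{eq:source} and the error bound $\dist(x,S)\le c\,\delta(x)^\gamma$, the decrease is at least $\theta\dist(x,S)^{2/\gamma}$ with $\theta=c_0c^{-2/\gamma}$. We evaluate the recursion for these moduli.

\begin{corollary}\label{cor:holder}
Let $R_k$ and $\alpha_k$ be as in Theorem~\ref{thm:upper}.
\begin{enumerate}[label=(\roman*)]
\item If $\psi(t)=\theta t^2$ with $0<\theta<1$, then
\[
\sqrt{R_N}=D\sqrt{\frac{1-\theta}{1+(N-1)\theta}},\qquad
\alpha_k=\frac{\theta}{1+(k-1)\theta}\quad(k\ge2).
\]
\item If $\psi(t)=\theta t^{2/\gamma}$ near $0$, with $\theta>0$ and $0<\gamma<1$, then, as $N,k\to\infty$,
\[
\sqrt{R_N}\sim\left(\frac{\gamma\,D^{2/\gamma}}{(2-\gamma)\,\theta N}\right)^{\gamma/(4-2\gamma)},\qquad
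\alpha_k\sim\frac1{(2-\gamma)k}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Put $\sigma=\theta/(1-\theta)$, so that $\chi(a)=a^2/\sigma$. For $r<D^2$, Lemma~\ref{lem:scalar}(ii) gives the minimizer $\alpha=\sigma r/(D^2+\sigma r)$ and the identity $1/G(r)=1/r+\sigma/D^2$. Since $R_1=D^2/(1+\sigma)$, we obtain $R_k=D^2/(1+k\sigma)$ and $\alpha_k=\sigma/(1+k\sigma)$.

(ii) Put $\nu=2/\gamma>2$ and $t_k=h_{R_{k-1}}(\alpha_k)$. By Lemma~\ref{lem:scalar}(iii) and (iv), $(1-L^2)t_k^2\le R_k\to0$. For large $k$, Lemma~\ref{lem:scalar}(ii) therefore gives $\alpha_k=\nu\theta t_k^{\nu-1}/(2D)$. So $\alpha_k=o(t_k)$, which implies $t_k\sim R_{k-1}/D$, and $\alpha_k^2=o(t_k^\nu)$. Consequently,
\[
R_{k-1}-R_k=\theta t_k^\nu-\alpha_k^2(D^2-R_{k-1})\sim\theta D^{-\nu}R_{k-1}^\nu.
\]
It follows that $R_k/R_{k-1}\to1$ and $R_k^{1-\nu}-R_{k-1}^{1-\nu}\to(\nu-1)\theta D^{-\nu}$. Summing yields $R_k^{\nu-1}\sim D^\nu/((\nu-1)\theta k)$, and then $\alpha_k\sim\nu/(2(\nu-1)k)$. These are the stated formulas.
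\end{proof}

By Remark~\ref{rem:local}, these upper bounds apply to the operators examined in \cite[Section~4]{BGBS}. For $\gamma=1$ and $\alpha_k=1/k$, the asymptotic bound on the squared error in \cite[Corollary~3.6]{BGBS} is $4D^2/(\theta N)$, while $R_N\sim(1-\theta)D^2/(\theta N)$. The steps $1/((2-\gamma)k)$ were singled out in \cite[Remark~3.8]{BGBS} by minimizing an upper bound over the family $1/(\mu k)$. Corollary~\ref{cor:holder} shows that they agree asymptotically with the steps of the minimax-optimal method.

\subsection{Intersections of two convex sets}

Condition \eqref{eq:source} combined with an error bound is stronger than \eqref{eq:decrease}, since $\delta(x)$ may be larger than the error bound requires. This extra information does not change the minimax error, even for two sets.

\begin{theorem}\label{thm:twosets}
Let $\varphi$ be a differentiable admissible modulus such that $t^2-\varphi(t)^2$ is convex. Let $0<c_0\le1$, $g=\sqrt{c_0}\,\varphi$ and $\dim H\ge2N+2$. For every deterministic method with $N$ evaluations there are closed convex sets $U_1,U_2\subset H$ and a nonexpansive operator $T$ such that, with $S=U_1\cap U_2$,
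\begin{enumerate}[label=(\roman*)]
\item $\dist(x_0,S)=D$, and $\varphi(\dist(x,S))\le\delta(x)$ for all $x\in H$;
\item $T$ satisfies \eqref{eq:source} for all $x\in H$;
\item $\|\hat x-P_S(x_0)\|^2\ge R_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $x_0=0$. Let $C$ and $T_C$ be as in the proof of Theorem~\ref{thm:lower}, and write $d(x)=\dist(x,C)$. The conjugate $\varphi^*(a)=\sup_{t\ge0}\{at-\varphi(t)\}$ is nondecreasing, with values in $[0,\infty]$. In $\RR^{N+1}\times\RR$ define the closed convex sets
\[
K_\pm=\bigl\{(x,w):\ a\,d(x)\mp\sqrt{1-a^2}\,w\le\varphi^*(a)\ \text{ for all }a\in[0,1]\bigr\}.
\]
Both contain $C\times\{0\}$. Let $\Delta$ be the maximum of the distances to $K_+$ and $K_-$. Each constraint function is $1$-Lipschitz, so
\begin{equation}\label{eq:Delta}
\Delta(x,w)\ge a\,d(x)+\sqrt{1-a^2}\,|w|-\varphi^*(a)\qquad(0\le a\le1).
\end{equation}

We first prove the error bound. Let $r=\sqrt{d(x)^2+w^2}>0$ and $b=\varphi'(r)$, so that $\varphi(r)=br-\varphi^*(b)$. If $d(x)\le br$, take $a=d(x)/r$ in \eqref{eq:Delta} to get $\Delta(x,w)\ge r-\varphi^*(b)\ge\varphi(r)$. If $d(x)>br$, take $a=b$. The concave function $u\mapsto bu+\sqrt{1-b^2}\sqrt{1-u^2}$ is at least $b$ at both ends of $[b,1]$, hence also at $u=d(x)/r$. So again $\Delta(x,w)\ge\varphi(r)$. In particular, $K_+\cap K_-=C\times\{0\}$.

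Next we show that equality holds when $w=0$. Let $d=d(x)>0$, and put
\[
b=\varphi'(d),\qquad t_0=d-b\varphi(d)\ge0,\qquad w_0=\sqrt{1-b^2}\,\varphi(d).
\]
The tangent inequality for $t^2-\varphi(t)^2$ at $d$ reads $\varphi(t)^2\le(t-t_0)^2+w_0^2$. Hence, for $0\le a\le1$,
\[
\varphi^*(a)\ge\sup_{t\ge t_0}\Bigl\{at-\sqrt{(t-t_0)^2+w_0^2}\Bigr\}=at_0-\sqrt{1-a^2}\,w_0.
\]
Let $x'$ be the point of the segment $[P_C(x),x]$ with $d(x')=t_0$. Then $(x',\pm w_0)\in K_\pm$, and both points are at distance $\varphi(d)$ from $(x,0)$. Thus $c_0\Delta(x,0)^2=\psi(d(x))$.

The function $f=c_0\Delta^2$ is convex and is at most the squared distance to $C\times\{0\}$. By the last identity, the map $(x,0)\mapsto(T_Cx,0)$ satisfies \eqref{eq:ext} for this $f$ and this set. Lemma~\ref{lem:extension} extends it to a nonexpansive operator on $\RR^{N+2}$ that satisfies \eqref{eq:source} for $K_+$ and $K_-$.

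Finally, repeat the proof of Theorem~\ref{thm:lower} with this operator in \eqref{eq:lift}. At the end, choose one more unit vector $u_{N+2}$, orthogonal to $u_1,\dots,u_{N+1}$ and to all $N$ queries. Take $U_1=\{x:J^*x\in K_+\}$ and $U_2=\{x:J^*x\in K_-\}$. The distances from $x$ to these sets and to their intersection equal the corresponding distances from $J^*x$. This gives (i) and (ii), and the proof of (iii) is unchanged.
\end{proof}

For example, let $\varphi(t)=(t/c)^{1/\gamma}$ on $[0,D]$, continued along its tangent. With $\nu=2/\gamma$, the hypotheses hold whenever $\nu(\nu-1)D^{\nu-2}<2c^\nu$. For $\gamma=1$ this means $c>1$. Part (i) then gives $\dist(x,S)\le c\,\delta(x)^\gamma$ within distance $D$ of $S$. Corollary~\ref{cor:holder} therefore gives the best dimension-free guarantee under the hypotheses of \cite{BGBS}, including its constant.

\subsection{Harmonic stepsizes}

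The optimal stepsizes depend on the modulus, which is seldom known. The classical choice $\alpha_k=1/k$ uses neither $g$ nor $D$, and it loses only a constant factor.

\begin{corollary}\label{cor:harmonic}
Let $T\in\Qc(g)$, $\dist(x_0,\Fix T)\le D$ and $\alpha_k=1/k$. Then, for every $N\ge1$,
\[
\|y_N-P_{\Fix T}(x_0)\|^2\le\max_{0\le t\le D}\{2Dt-N\psi(t)\}\le\frac{4R_N}{1-L^2}.
\]
\end{corollary}

\begin{proof}
Denote the maximum by $A_N$, and keep the notation of the proof of Theorem~\ref{thm:upper}. Since $d_k\le D$, inequalities \eqref{eq:onestep} and \eqref{eq:decrease} give $k^2Z_k\le(k-1)^2Z_{k-1}+kA_k$. For $k\le N$, replacing $t$ by $kt/N$ and using \eqref{eq:psi} shows that $kA_k\le NA_N$. Summation gives $Z_N\le A_N$.

Let $t$ attain $A_N$, and put $\lambda=(1-L^2)/2$. By \eqref{eq:Rlower} at $\lambda t$ and by \eqref{eq:psi},
\[
R_N\ge\lambda Dt-\frac{\lambda^2N\psi(t)}{1-L^2}=\frac{1-L^2}{4}\,A_N.\qedhere
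\]
\end{proof}

\subsection{Error bounds in terms of the residual}

In fixed-point theory, regularity is usually expressed by bounding $\dist(x,\Fix T)$ in terms of $\|x-Tx\|$ \cite{BLT,KLN}. Because Theorem~\ref{thm:lower} allows an arbitrary modulus, it also settles this setting up to absolute constants.

\begin{corollary}\label{cor:residual}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(D/8)\ge D$. Consider the nonexpansive operators $T$ with $\dist(x_0,\Fix T)\le D$ and
\begin{equation}\label{eq:residual}
\dist(x,\Fix T)\le\omega(\|x-Tx\|)\qquad\text{whenever }\dist(x,\Fix T)\le D.
\end{equation}
Put $B_N=D\min\{D,\omega(D/N)\}$. With $\alpha_k=1/k$, the squared error of $y_N$ is at most $4B_N$ for every such operator. If $\dim H\ge2N+1$, every deterministic method with $N$ evaluations has squared error at least $B_N/32$ for some such operator.
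\end{corollary}

\begin{proof}
In our indexing, Lieder's theorem \cite{Lieder} states that $\|x_k-Tx_k\|\le2\dist(x_0,\Fix T)/k$ for nonexpansive $T$ and $\alpha_k=1/k$. By \eqref{eq:residual} and concavity, $kd_k\le k\,\omega(2D/k)\le2N\omega(D/N)$ for $k\le N$. From \eqref{eq:onestep} we get $k^2Z_k\le(k-1)^2Z_{k-1}+2Dkd_k$. Hence $Z_N\le4D\,\omega(D/N)$. Since also $Z_N\le D^2$, the upper bound follows.

For the lower bound put $a=D/(8N)$, $b=\omega(a)$ and $\beta=\sqrt{2a/b}$. Concavity gives $b\ge8a$, so $\beta\le1/2$. The modulus
\[
g(t)=\max\Bigl\{\beta t,\ \frac34\Bigl(t-\frac b3\Bigr)\Bigr\}
\]
is admissible with $L=3/4$. Let $T\in\Nc(g)$ and $0<d=\dist(x,\Fix T)\le D$. Taking $s=P_{\Fix T}(x)$ in \eqref{eq:decrease} gives
\[
\|x-Tx\|\ge d-\sqrt{d^2-\psi(d)}\ge\frac{\psi(d)}{2d}.
\]
If $d\le b$, the right side is at least $ad/b$, and $\omega(ad/b)\ge d$. If $d>b$, then $g(d)\ge d/2$, so the right side is at least $d/8$, and $\omega(d/8)\ge d$. Thus every member of $\Nc(g)$ satisfies \eqref{eq:residual}.

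Now apply \eqref{eq:Rlower} with $t=\min\{D,b\}/3$. Here $N\psi(t)=Dt^2/(4b)$, so
\[
R_N\ge Dt\Bigl(1-\frac{4t}{7b}\Bigr)\ge\frac{D\min\{D,b\}}{4}\ge\frac{B_N}{32},
\]
where the last step uses $b\ge\omega(D/N)/8$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

For $\omega(t)=c\,t^\gamma$ the minimax error is therefore of order $N^{-\gamma/2}$. By Theorem~\ref{thm:random}, randomized methods have the same worst-case order in high dimension.

\section{Conclusion}

For every admissible error bound and every number of evaluations, Halpern's iteration computes the nearest fixed point with the smallest possible dimension-free worst-case error. Momentum, extrapolation, stored cuts and randomization cannot improve this guarantee, even when the operator is known to be nonexpansive.

The lower bounds have two limits. First, the worst-case operator depends on $N$ and the dimension grows with $N$, so faster convergence on a fixed instance or in a fixed dimension is not excluded. Second, the method sees only the values of $T$. With separate access to the projections onto the sets $U_i$, accelerated dual methods reach the error $\mathcal O(1/N)$ under a constraint qualification \cite{BeckTeboulle}. A better dimension-free guarantee must thus come from an operator with a larger modulus $g$, or from information beyond \eqref{eq:decrease} and nonexpansiveness.

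\end{document}
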